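# The Optimal Convergence Rate of Weight-Based Privacy Preservation in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much privacy can be obtained from private and decaying weights when every link of a network is tapped. Xie, Liu and Chai (2025) proposed such weights as a way to hide gradients without losing accuracy. No convergent algorithm achieves this against an error-free eavesdropper, so we give the links and the eavesdropper independent Gaussian noise of levels $\nu$ and $\sigma$. We first show that if the weights are public, or are redrawn independently in every round, then privacy forces an error floor, however noisy the eavesdropper is. We then construct a method that uses only weighted sums and gradients, and reuses its private weights across rounds. It converges exactly, and the eavesdropper's entire record is almost independent of the objectives, even if $\sigma\ll\nu$. For $\sigma\le\nu$, its mean-square error after $k$ rounds is of order $\nu^2/(\sigma^2k)$, up to logarithmic factors, for every realization of the weights. Finally, we prove that this rate is optimal. More generally, every private algorithm, including nonlinear and coded ones, misses the optimum by a fixed distance with probability at least $\exp(-O(1+k\sigma^2/\nu^2))$. The method attains this exponent up to logarithmic factors.

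## 1 Introduction

Agents that solve an optimization problem over a network exchange messages from which their gradients, and hence their data, can often be reconstructed. Xie et al. (2025) showed that an eavesdropper on gradient tracking obtains an agent's gradient at the optimum by adding up the messages that enter and leave that agent. Their remedy, weighted gradient tracking, multiplies the gradients by a decaying factor and keeps the mixing weights and step sizes private. Its aim is exact convergence together with privacy against an attacker on every link, using nothing but weighted sums. We ask how far any method of this kind can go. The related work falls into three groups.

Noise-based methods perturb the messages to obtain differential privacy (Huang et al., 2015). Already for average consensus, this is incompatible with exact convergence (Nozari et al., 2017). Wang and Nedić (2024) obtain both properties by protecting only those changes of an objective that leave its gradient unchanged near the optimum. Ma et al. (2026) combine channel noise with a decaying factor in cooperative control, and their tracking error converges to a random limit. None of these methods hides the optimal gradients while converging exactly.

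Weight-based and mask-based methods preserve exactness, but they need a link that the attacker cannot observe (Gao et al., 2023; Gupta et al., 2021). Xie et al. (2025) drop this assumption and argue for privacy by counting the unknowns in the attacker's equations. That argument does not protect the optimal gradient: as Remark 1 recalls, an error-free eavesdropper defeats every convergent algorithm. A fading signal can therefore help only against an attacker of limited precision, which is the setting studied here.

Physical-layer methods obtain secrecy from channel noise (Wyner, 1975), even when the eavesdropper has the better receiver (Maurer, 1993; Hayashi and Vázquez-Castro, 2020). They rely on nonlinear decoding and hashing, or on linear coding with noiseless feedback (Gündüz et al., 2008). Achievable error exponents are known (Chou et al., 2015). The interactive converses of Tyagi and Watanabe (2015) and Hayashi et al. (2014) bound the length of a secret, not the reliability of one secret bit. Closest to our construction is the optical protocol of Shapiro (2009), in which a weak random probe is returned with a secret sign. With $D$ probes of power $\lambda^2$, the signal-to-noise ratio is of order $D\lambda^2$ for the sender and $D\lambda^4$ for the eavesdropper. Used alone, this device gives a mean-square error of order $k^{-1/2}$.

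This paper makes three contributions. 1) We extend the running-sum attack of Xie et al. to all weighted methods with memoryless weights, and deduce an error floor (Theorem 1). 2) We construct a weighted method that converges exactly and is statistically private although all links are tapped and no key is shared (Theorems 3 and 4). Its mean-square error is of order $1/k$ up to logarithmic factors. 3) We prove lower bounds that match in both $k$ and $\sigma/\nu\le1$, up to logarithmic factors (Theorem 2). The bound on the failure probability holds for all interactive algorithms, with unlimited computation and transmit power.

Section 2 gives the model, the attack and the method. Section 3 proves the lower and upper bounds on the convergence rate, Section 4 proves privacy, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $[x]_1$ for the first entry of $x$. Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$, and relative entropy by $\mathrm{KL}$. Each occurrence of $\xi$ is a fresh private standard Gaussian variable. Constants $C$ may change from line to line and depend only on $n$, $p$ and $L/\mu$.

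## 2 Problem Formulation and Algorithm

### 2.1 Problem Formulation

A group of $n\ge2$ agents on a directed graph $\mathbb G=([n],\mathcal E)$ seeks the minimizer $x^*$ of $\sum_{i}f_i(x)$ over $\mathbb R^p$. Only agent $i$ knows $f_i$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le R$.

**Assumption 2.** The graph $\mathbb G$ is strongly connected.

**Assumption 3.** In round $k$, each edge $e$ carries a vector $s_e^k\in\mathbb R^q$. The receiver obtains $r_e^k$ and the eavesdropper obtains $z_e^k$, where
$$r_e^k=s_e^k+\nu v_e^k,\qquad z_e^k=s_e^k+\sigma w_e^k. \tag{1}$$
Here $\nu,\sigma>0$, and all $v_e^k,w_e^k$ are independent standard Gaussian vectors.

Both noises are needed for the question to be meaningful. If $\sigma=0$, privacy is impossible. If $\nu=0<\sigma$, the agents can simply scale their messages down. We impose no power constraint, so without a privacy requirement the link noise could be made negligible by amplification.

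In an *algorithm*, the messages of agent $i$ and its estimate $x_i^k$ after round $k$ are measurable functions of $f_i$, of its private randomness, and of the vectors it has already received. The private randomness is independent across agents and independent of the objectives and of the noise in (1).

**Definition 1.** An algorithm is a *weighted method* if the messages, gradient evaluation points and estimates of each agent $i$ are affine functions of its received vectors, its computed gradients and private Gaussian variables. The coefficients and offsets are determined by a private seed $\omega_i$.

A weighted method is *memoryless* if each agent keeps a finite-dimensional state, containing its outgoing messages and its estimate, and draws the coefficients of each round's state update independently of the past, with finite moments of all orders.

Memoryless methods may use public time-varying weights, and may store additive masks in their states. Weighted gradient tracking is a weighted method with $q=2p$. It is memoryless when its step sizes are public and its mixing rows and columns are drawn independently. Xie et al. state convergence for every admissible sequence of weights. Accordingly, with $\omega=(\omega_1,\dots,\omega_n)$, we measure the error of a weighted method by
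$$\epsilon_k^2=\sup_{f_1,\dots,f_n}\ \max_i\ \sup_\omega\ \mathbb E\big[\|x_i^k-x^*\|^2\mid\omega\big].$$
We write $\bar\epsilon_k\le\epsilon_k$ for the same quantity with $\omega$ averaged.

The eavesdropper knows the algorithm and may collude with a set $\mathcal C$ of honest-but-curious agents. Their *view* consists of all $z_e^k$, $k\ge1$, and everything known to the agents in $\mathcal C$.

**Definition 2.** Two problems are *$\mathcal C$-equivalent* if they have the same $f_i$ for $i\in\mathcal C$, and the same sum of objectives on each weakly connected component of $\mathbb G-\mathcal C$. For $\delta\in(0,1)$, an algorithm is *$\delta$-private against $\mathcal C$* if the views under any two $\mathcal C$-equivalent problems are within $\delta$ in total variation. For $\mathcal C=\emptyset$ we say *$\delta$-private*.

Our lower bounds use only $\mathcal C=\emptyset$ and the four *test problems*
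$$f_i(x)=\tfrac\mu2\|x\|^2-\theta_i[x]_1,\qquad \theta_1,\theta_2\in\{\pm R\},\qquad\theta_i=0\ \ (i\ge3). \tag{2}$$
Here $[x^*]_1=(\theta_1+\theta_2)/(n\mu)$. The choices $(\theta_1,\theta_2)=(R,-R)$ and $(-R,R)$ give the same global objective and opposite optimal gradients $\nabla f_1(x^*)$. Throughout, let
$$\rho=R/(n\mu),\qquad \kappa=k\sigma^2/\nu^2 .$$

### 2.2 Privacy Leakage under Memoryless Weights

The attack of Xie et al. rests on a conservation law of gradient tracking. Every memoryless method has such a law, whatever decaying factors it uses.

**Theorem 1.** *Every $\delta$-private memoryless method satisfies, for all $k$,*
$$\bar\epsilon_k^{\,2}\ge\frac{(1-\delta)\rho^2}{4+2\sigma^2/\nu^2}.$$

**Proof.** On the test problems the gradients are affine. The state of agent $i$ therefore obeys $X_i^l=F_i^l\,\mathrm{col}(X_i^{l-1},r_i^l,\theta_i,1)$ for $l\ge0$, with independent random matrices $F_i^l$. Here $r_i^l$ collects the vectors received in round $l$, and $X_i^{-1},r_i^0$ are empty. Separating the mean of $F_i^l$ gives
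$$X_i^l=(\mathbb EF_i^l)\,\mathrm{col}(X_i^{l-1},r_i^l,\theta_i,o_i)+\zeta_i^l,\qquad r_e^l=s_e^l+d_e^l, \tag{3}$$
with $o_i=1$ and $d_e^l=\nu v_e^l$. Each of the vectors $\zeta_i^l,v_e^l,w_e^l$ has mean zero given everything generated before it, so these vectors are mutually uncorrelated.

Regard (3) as a deterministic linear system with inputs $(\theta_i,o_i,\zeta_i)$ and $d_e$. Symbols without a round index are stacked up to round $k$. Then
$$Y:=n\mu[x_2^k]_1=\sum_i(a_i\theta_i+b_io_i+N_i)+\sum_e\langle c_e,d_e\rangle, \tag{4}$$
where $a_i,b_i,c_e$ do not depend on $\theta$, and $N_i$ is a fixed linear function of $\zeta_i$. In the actual run,
$$\operatorname{Var}Y=\sum_i\mathbb EN_i^2+\nu^2\sum_e\|c_e\|^2\le(n\mu\bar\epsilon_k)^2 .$$
Comparing the biases of $Y$ at $\theta_1=R$ and $\theta_1=-R$ gives $|a_1-1|R\le n\mu\bar\epsilon_k$.

Now feed (3) with different inputs. Keep those of agent 1 and set those of all other agents to zero. Take $d_e=r_e$ on edges into agent 1, $d_e=-s_e$ on edges out of it, and $d_e=0$ elsewhere, where $r_e,s_e$ come from the actual run. By induction, agent 1 repeats its actual trajectory and all other states remain zero. The output (4) is then zero, which means that
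$$\sum_{e\text{ out of }1}\langle c_e,s_e\rangle-\sum_{e\text{ into }1}\langle c_e,r_e\rangle=a_1\theta_1+b_1+N_1. \tag{5}$$

The eavesdropper computes
$$T=\sum_{e\text{ out of }1}\langle c_e,z_e\rangle-\sum_{e\text{ into }1}\langle c_e,z_e\rangle-b_1 .$$
By (5), $\mathbb ET=a_1\theta_1$ and $\operatorname{Var}T\le(1+\sigma^2/\nu^2)\operatorname{Var}Y$. Hence
$$\mathbb E(T-\theta_1)^2\le(2+\sigma^2/\nu^2)(n\mu\bar\epsilon_k)^2 .$$
By Markov's inequality, the signs of $T$ and $\theta_1$ differ with probability at most $(2+\sigma^2/\nu^2)\bar\epsilon_k^{\,2}/\rho^2$. Applying this to $(R,-R)$ and $(-R,R)$ gives $\delta\ge1-2(2+\sigma^2/\nu^2)\bar\epsilon_k^{\,2}/\rho^2$. ∎

Identity (5) is a form of Tellegen's theorem for signal-flow networks (Fettweis, 1971). The coefficients of the attack are the method's own sensitivities to link noise, so suppressing that noise also suppresses the eavesdropper's.

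### 2.3 A Privacy-Preserving Method with Reused Weights

Theorem 1 leaves open the possibility of private weights that are remembered and used again. We build such a method in four layers. Assume $\sigma\le\nu$. A noisier eavesdropper is handled by running the method as if $\sigma=\nu$.

For an integer $S\ge2$, set
$$m=\lceil2\log_2S\rceil,\quad D=\Big\lceil\Big(\frac{960\,nm^2\nu}{\sigma}\Big)^2\Big\rceil,\quad\lambda^2=\frac{\sigma\nu}{48\sqrt D},\quad\tau^2=\frac{n\nu^2}{\lambda^2D}. \tag{6}$$
These choices give $10\tau^2\le1/(2m^2)$. Fix an edge $(i,j)$ and a simple directed return path from $j$ to $i$, of length $\ell\le n-1$.

*Echo.* Agent $i$ holds a number $u$, and agent $j$ holds a weight $b\in\{\pm1\}$. Agent $i$ draws $\psi$ uniformly from $\{\pm1\}^D$ and sends the entries of $\lambda u\psi$ to $j$. Agent $j$ multiplies what it receives by $b$ and sends it along the return path, whose agents forward it. Agent $i$ thus receives
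$$y=b(\lambda u\psi+\nu v)+\nu(v^{(1)}+\dots+v^{(\ell)}),$$
and it replaces $u$ by
$$u^+=\frac{\langle\psi,y\rangle}{\lambda D}+3\tau\xi . \tag{7}$$
This layer is a classical version of the probe of Shapiro (2009).

*Chain.* To convey a sign $a$, agent $j$ draws signs $b_1,\dots,b_m$ uniformly subject to $b_1\cdots b_m=a$. Agent $i$ starts from $u=1$, and they perform $m$ successive echoes with these weights. The final $u$ is the output. Hiding a bit in a parity goes back to Wyner (1975). Here the parity is formed by the weights themselves, without any decoding.

*Pad of range $W$.* Agent $j$ draws independent uniform signs $a_1,a_2,\dots$. For each $l\le m$, it conveys $a_l$ through $S$ independent chains, whose outputs have average $\bar u_l$. Agents $j$ and $i$ respectively set
$$\beta=W\sum_{l\ge1}2^{-l}a_l,\qquad\hat\beta=W\sum_{l\le m}2^{-l}\bar u_l .$$
Note that $\beta$ is uniform on $[-W,W]$.

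*Main iteration.* Fix $H\ge2$, and let
$$\bar R=R/\mu,\quad\chi=1-\frac{\mu}{2L},\quad\gamma_t=\chi^t\bar R,\quad H_t=Ht^{5/4},\quad S_t=\lceil H_t^8\chi^{-2t}\rceil .$$
Let $m_t,D_t,\lambda_t$ be given by (6) with $S=S_t$. Starting from $\hat x_i^0=0$, iteration $t\ge1$ has three steps. Scalar operations are applied to each coordinate separately, and are carried out one after another in a fixed order.

1. Each edge $(i,j)$ generates a pad $(\beta_{ij},\hat\beta_{ij})$ of range $H_t\bar R$. Agent $i$ forms
$$g_i^t=\hat x_i^{t-1}-\frac1L\nabla f_i(\hat x_i^{t-1})+\sum_{(i,j)\in\mathcal E}\hat\beta_{ij}-\sum_{(j,i)\in\mathcal E}\beta_{ji}+\gamma_t\xi_i . \tag{8}$$
2. Each $g_i^t$ is relayed to all agents along a directed spanning tree rooted at $i$. To pass a number $g$ over one edge (a *hop*), the endpoints generate a fresh pad of range $W=H_t^2\bar R$. The sender transmits the single value $(\lambda_t/W)(g+\hat\beta+\gamma_t\xi/H_t)$ a total of $S_tD_t$ times. The receiver averages, multiplies by $W/\lambda_t$, and subtracts $\beta$.
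3. Agent $j$ sets $\hat x_j^t$ to the average of its copies of $g_1^t,\dots,g_n^t$.

The estimate $x_j^k$ is the last $\hat x_j^t$ computed by round $k$. With all signs placed in the seeds, this is a weighted method. Its decaying weight factor $\lambda_t$ is of order $\sigma/t$. The pads in (8) act as zero-sum masks, as in Gupta et al. (2021), but no private channel is used to exchange them.

## 3 Convergence Analysis

We first prove an inequality that holds for all algorithms and an error estimate for the method. The rate bounds follow from these.

### 3.1 Basic Definitions and Lemmas

Run an arbitrary algorithm for $k$ rounds on (2), with $\theta_1,\theta_2$ independent and uniform. Let $d$ be the number of edges entering or leaving agent 1. Let $s,r,Z\in\mathbb R^{N}$, with $N=kqd$, collect the values sent, received and overheard on these edges. Define two histories:

- $A$ consists of $\theta_1$, the private randomness of agent 1, and all that agent 1 receives.
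- $B$ consists of $\theta_2$, the private randomness of the other agents, the link noise between them, and all that they receive from agent 1.

Every coordinate of $s$ or $r$ is a function of $A$ alone or of $B$ alone.

**Definition 3.** Let $P_0$ be the law of $(A,B,Z)$. Draw $B'$ from the conditional law of $B$ given $Z$, independently of $(A,B)$ given $Z$. Let $Q$ be the law of $(A,B',Z)$.

The next lemma bounds $\mathrm{KL}(Q\|P_0)$, a conditional lautum information in the terminology of Palomar and Verdú (2008). Classical key-agreement converses bound the divergence in the opposite order. Comparison with a conditionally independent law is also the starting point of Tyagi and Watanabe (2015).

**Lemma 1.** *For every algorithm, $\mathrm{KL}(Q\|P_0)\le3N\sigma^2/\nu^2$.*

**Proof.** For $h\in\{0,1,2\}$, let $P_h$ be the law of $(A,B,Z)$ when the edges at agent 1 deliver $r=s+h\sigma w+\nu v$, while still $Z=s+\sigma w$. As reference measure, take Lebesgue measure for $(r,Z)$ times the original laws of the remaining components. Messages depend only on earlier receptions, so $P_h$ has density
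$$\pi_h=\varphi_\sigma(Z-s)\,\varphi_\nu\big(r-s-h(Z-s)\big),$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_N)$. In particular,
$$\mathrm{KL}(P_0\|P_1)=\frac{\mathbb E_{P_0}\big[\|r-Z\|^2-\|r-s\|^2\big]}{2\nu^2}=\frac{N\sigma^2}{2\nu^2}.$$

The density $\pi_1=\varphi_\sigma(Z-s)\varphi_\nu(r-Z)$ is a function of $(A,Z)$ times a function of $(B,Z)$. Thus the two histories are conditionally independent given $Z$ under $P_1$, as they are under $Q$. Moreover, $Q$ has the same $(A,Z)$- and $(B,Z)$-marginals as $P_0$. Factoring both densities and using data processing, we obtain
$$\mathrm{KL}(Q\|P_1)=\mathrm{KL}(P_0^{AZ}\|P_1^{AZ})+\mathrm{KL}(P_0^{BZ}\|P_1^{BZ})-\mathrm{KL}(P_0^{Z}\|P_1^{Z})\le\frac{N\sigma^2}{\nu^2}.$$

Since $\ln\pi_h$ is quadratic in $h$, we have $\ln\pi_0+\ln\pi_2=2\ln\pi_1-\|Z-s\|^2/\nu^2$. Hence
$$\mathrm{KL}(Q\|P_0)+\mathrm{KL}(Q\|P_2)=2\,\mathrm{KL}(Q\|P_1)+\mathbb E_Q\|Z-s\|^2/\nu^2 .$$
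The equality of marginals gives $\mathbb E_Q\|Z-s\|^2=N\sigma^2$. The claim follows because $\mathrm{KL}(Q\|P_2)\ge0$. ∎

**Lemma 2.** *The method of Section 2.3 has the following properties.*

*(a) Given $\omega$, the error $\hat\beta-\beta$ of a pad is Gaussian with second moment at most $W^2/S$.*

*(b) For all $\omega$, $j$, $t\ge0$ and $J\ge2$, we have $\mathbb E[\|\hat x_j^t-x^*\|^J\mid\omega]^{1/J}\le C\sqrt J\,\gamma_t$.*

*(c) For $t\ge1$, we have $\mathbb E\|\hat x_j^t-\hat x_1^t\|\le C\gamma_t/H_t$.*

**Proof.** Condition on $\omega$. An echo maps $u$ to $bu$ plus an independent centered Gaussian of variance at most $10\tau^2$. A chain therefore returns its sign plus a centered Gaussian of variance at most 1. The pad error has variance at most $W^2/(3S)$ and mean at most $W2^{-m}\le W/S^2$ in absolute value. This proves (a).

In iteration $t$, every pad satisfies $W^2/S_t\le\gamma_t^2/H_t^4$. The averaged link noise of a hop has variance $W^2\nu^2/(\lambda_t^2D_tS_t)\le W^2/S_t$. So a hop adds a Gaussian error of second moment at most $3\gamma_t^2/H_t^2$. Two agents' estimates differ only through these errors, which proves (c).

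The map $G_i(x)=x-\nabla f_i(x)/L$ is $(1-\mu/L)$-Lipschitz, and $\frac1n\sum_iG_i(x^*)=x^*$. When (8) is summed over $i$, the pads cancel up to their errors. Thus
$$\hat x_j^t-x^*=\frac1n\sum_i\big(G_i(\hat x_i^{t-1})-G_i(x^*)\big)+e_j^t,$$
where $e_j^t$ is Gaussian with second moment at most $C\gamma_t^2$. Let $E_t$ be the maximum over $j$ of the left side of (b). Minkowski's inequality gives
$$E_t\le(1-\mu/L)E_{t-1}+C\sqrt J\,\gamma_t .$$
Since $E_0=\|x^*\|\le\bar R$ and $1-\mu/L<\chi$, part (b) follows. ∎

### 3.2 Convergence Results

**Theorem 2.** *Let $\sigma,\nu>0$ be arbitrary, and let $k\ge1$.*

*(a) For every $\delta$-private algorithm there is a test problem on which*
$$\Pr\big(\|x_1^k-x^*\|\ge\rho\big)\ge\exp\Big(-\frac{24qd\kappa+6}{1-\delta}\Big).$$

*(b) Every $\delta$-private weighted method satisfies*
$$\epsilon_k^2\ge\frac{(1-\delta)\rho^2}{64(1+qd\kappa)} .$$

**Proof.** Let $F$ be the event $|[x_1^k-x^*]_1|\ge\rho$. It depends only on $A$ and $\theta_2$. Put $\eta=P_0(F)$.

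The problems $(R,-R)$ and $(-R,R)$ each have probability $1/4$, and their laws of $Z$ are within $\delta$. Hence every guess of $\theta_2$ from $Z$ errs with probability at least $(1-\delta)/4$. Let $\varpi=\Pr(\theta_2=R\mid Z)$, and let $\theta_2'$ be the parameter in $B'$. Then
$$\Pr(\theta_2'\ne\theta_2)=\mathbb E[2\varpi(1-\varpi)]\ge\mathbb E\min(\varpi,1-\varpi)\ge(1-\delta)/4 .$$
Changing $\theta_2$ moves $[x^*]_1$ by $2\rho$. So whenever $\theta_2'\ne\theta_2$, at least one of $(A,B,Z)$ and $(A,B',Z)$ lies in $F$. Therefore
$$Q(F)+\eta\ge(1-\delta)/4. \tag{9}$$

Suppose that $\eta\le(1-\delta)/8$, so that $Q(F)\ge(1-\delta)/8$. Data processing gives $\mathrm{KL}(Q\|P_0)\ge Q(F)\ln(1/\eta)-\ln2$. By Lemma 1,
$$\ln(1/\eta)\le\frac{24qd\kappa+6}{1-\delta}. \tag{10}$$
If $\eta>(1-\delta)/8$, then (10) is immediate. Since $\eta$ is an average over the four test problems, (a) follows.

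For (b), we may assume $\epsilon_k<\rho$. Given $\omega$ and $\theta$, the variable $[x_1^k-x^*]_1$ is Gaussian, and both its absolute mean and its standard deviation are at most $\epsilon_k$. Thus $\eta\le2\exp(-(\rho/\epsilon_k-1)^2/2)$. Together with (10), this gives
$$\frac{\rho}{\epsilon_k}\le1+\sqrt{\frac{48qd\kappa+14}{1-\delta}}\le8\sqrt{\frac{1+qd\kappa}{1-\delta}} .\qquad∎$$

**Remark 1.** The model of Xie et al. has $\sigma=\nu=0$. When parties with independent inputs and randomness exchange only public messages, their histories remain independent given those messages. This is the classical rectangle property (Kushilevitz and Nisan, 1997). It gives $Q=P_0$, and then (9) yields $\eta\ge(1-\delta)/8$ for all $k$. No convergent algorithm is therefore $\delta$-private in that model, for any $\delta<1$.

**Theorem 3.** *Let $\sigma\le\nu$. The method of Section 2.3 converges to $x^*$ almost surely and satisfies, for all $k$ and $j$,*
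$$\epsilon_k^2\le C_H\bar R^2\,\frac{\ln^{16}(2+\kappa)}{1+\kappa},\qquad\Pr\big(\|x_j^k-x^*\|\ge\rho\big)\le\exp\Big(2-\frac{1+\kappa}{C_H\ln^{16}(2+\kappa)}\Big).$$
*The constant $C_H$ depends only on $n$, $p$, $L/\mu$ and $H$.*

**Proof.** Almost sure convergence follows from Lemma 2(b) and the Borel–Cantelli lemma.

Iteration $t$ uses at most $C$ pads and hops, each taking at most $nm_t^2S_tD_t$ rounds. We have $m_t\le C_Ht$, $S_t\le C_Ht^{10}\chi^{-2t}$ and $\nu^2/\sigma^2\le D_t\le Cm_t^4\nu^2/\sigma^2$. So the iteration takes between $\chi^{-2t}\nu^2/\sigma^2$ and $C_Ht^{16}\chi^{-2t}\nu^2/\sigma^2$ rounds. If exactly $t$ iterations are complete after round $k$, then
$$\chi^{-2t}\le1+\kappa\le C_H(t+1)^{16}\chi^{-2t}.$$
The first inequality gives $t+1\le C\ln(2+\kappa)$. The second then gives
$$\gamma_t^2\le C_H\bar R^2\ln^{16}(2+\kappa)/(1+\kappa).$$

Lemma 2(b) with $J=2$ proves the first bound. For the second, take $J=(\rho/(eC\gamma_t))^2$, with $C$ as in Lemma 2(b). If $J\ge2$, Markov's inequality bounds the probability by $e^{-J}$. Otherwise $e^{2-J}>1$. ∎

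## 4 Privacy Analysis

It remains to show that the method is private. We use three elementary facts about total variation.

- **(F1)** If $\xi$ is independent of $(X,Y,\zeta)$, then deleting $\zeta$ from $(X,Y+\zeta+\gamma\xi)$ changes the law by at most $\mathbb E\|\zeta\|/(\gamma\sqrt{2\pi})$.
- **(F2)** Shifting a uniform variable on $[-W,W]$ by $g$ changes its law by at most $|g|/(2W)$.
- **(F3)** The distance between the laws of two sequences is at most the sum of the distances between their one-step conditional laws given the same past, averaged under the first law.

The *record* of an echo consists of the overheard probe, the exact vector $b(\lambda u\psi+\nu v)$ sent by $j$, and all noise on the return path. It determines everything seen by the eavesdropper and by agents other than $i$ and $j$. The record of a chain or a pad consists of the records of its echoes.

Let $u_l$ be the value after $l$ echoes of a chain, and put $U_l=b_1\cdots b_l\,u_l$. Multiplying $\psi$ and $\xi$ by signs does not change their laws. After such a change, an echo with weight $b$ sends the probe $\lambda U\psi$, and (7) becomes
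$$U^+=U+\zeta_0+3\tau\xi,\qquad\zeta_0=\frac{\nu}{\lambda D}\big\langle\psi,\ v+b(v^{(1)}+\dots+v^{(\ell)})\big\rangle. \tag{11}$$
Here $\zeta_0$ is a centered Gaussian of variance at most $\tau^2$. The joint law of the record and $U^+$ therefore depends on the past only through $U$. Call this law $K_b(U)$.

**Lemma 3.** *If $|U|\le2$, then $\mathrm{TV}(K_{+1}(U),K_{-1}(U))\le1/2$.*

**Proof.** By (F1), deleting $\zeta_0$ from (11) changes each of the two laws by at most $1/(3\pi)<1/8$. After the deletion, $U^+$ is independent of the record, with a law that does not depend on $b$. It thus suffices to show that the two laws of the record are within $1/4$. The return-path noise is independent of the rest of the record and can be ignored.

After normalization, what remains is $D$ independent copies of
$$(y_1,y_2)=\big(\alpha_1\psi+w,\ b(\alpha_2\psi+v)\big),\qquad\alpha_1=\lambda U/\sigma,\quad\alpha_2=\lambda U/\nu,$$
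with $\psi$ a uniform sign. Let $h_l$ be the density of $\alpha_l\psi+w$, and let $T_l=\tanh(\alpha_ly_l)$. By the addition formula for $\cosh$, the pair has density
$$h_1(y_1)h_2(y_2)(1+bT_1T_2).$$
Also $\int T_l^2h_l\le\min\{1,\alpha_l^2(1+\alpha_l^2)\}\le2\alpha_l^2$. The Hellinger affinity of the densities for $b=\pm1$ is therefore
$$\Gamma=\iint h_1h_2\sqrt{1-T_1^2T_2^2}\ge1-4\alpha_1^2\alpha_2^2 .$$
For $D$ copies, the total variation distance is at most
$$\sqrt{1-\Gamma^{2D}}\le\sqrt{8D}\,|\alpha_1\alpha_2|=\sqrt8\,U^2/48<1/4 .\qquad∎$$

**Lemma 4.** *Let $V$ be the record of a pad. The law of $(V,\beta)$ is within $2m/S$ of that of a pair $(V',\beta)$ with $V'$ independent of $\beta$.*

**Proof.** In a chain conveying $a$, the weights $(b_1,\dots,b_m)$ have probability $2^{-m}(1+ab_1\cdots b_m)$. Put $\bar K=(K_{+1}+K_{-1})/2$ and $\tilde K=(K_{+1}-K_{-1})/2$. The joint law of the chain's record and $U_1,\dots,U_m$ is then
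$$\bar K^m+a\tilde K^m,$$
where powers denote the $m$-step path measures started at $U_0=1$.

By Lemma 3, the paths with $\max_l|U_l|\le2$ contribute at most $2^{-m}$ to the total mass of $|\tilde K^m|$. Since $|\tilde K|\le\bar K$, the other paths contribute at most their probability under $\bar K^m$. Under that law, $U_l-1$ is a centered Gaussian random walk of total variance at most $1/(2m)$. The Gaussian maximal inequality bounds this probability by $2e^{-m}$.

Hence, for either sign $a$, the chain's record is within $\frac12(2^{-m}+2e^{-m})\le2^{1-m}$ of one fixed law. Given $a_1,a_2,\dots$, the $mS$ chains of a pad are independent. The total distance is at most $mS2^{1-m}\le2m/S$. ∎

**Theorem 4.** *There is a constant $C_0=C_0(n,p,L/\mu)\ge2$ such that, for $H\ge C_0/\delta$, the method of Section 2.3 has the following properties.*

*(a) For any two problems satisfying Assumption 1, the laws of the eavesdropper's infinite sequence of observations are within $\delta$.*

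*(b) The method is $\delta$-private against every set $\mathcal C$.*

**Proof.** In iteration $t$, each pad error $\zeta=\hat\beta-\beta$ has $\mathbb E|\zeta|\le\gamma_t/H_t^2$, and the bound of Lemma 4 is at most $C/H_t$. Also $\sum_t1/H_t\le5/H$. No constant $C$ below depends on $H$.

(a) The records of the pads in Step 1 are independent of the past and of the problem. Now consider a hop carrying $g$, and condition on the whole past. The observations are a function of independent noise and of
$$(V,\ g+\beta+\zeta+\gamma_t\xi/H_t).$$
We delete $\zeta$ by (F1), make $V$ independent of $\beta$ by Lemma 4, and delete $g$ by (F2). The resulting law depends on neither the past nor the problem. The three changes cost at most
$$C/H_t+|g|/(2H_t^2\bar R).$$
By (8) and Lemma 2, $\mathbb E|g|\le CH_t\bar R$. Each iteration has $pn(n-1)$ hops. By (F3) and convexity of total variation, the eavesdropper's sequence is within $C/H$ of a law that does not depend on the problem. This proves (a).

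(b) Let $f$ and $f'$ be $\mathcal C$-equivalent. Call an edge *honest* if neither endpoint is in $\mathcal C$. We enlarge the view in iteration $t$ to the variable $Y_t$ consisting of:

- all the vectors $g_i^t$;
- the records of the Step 1 pads on honest edges;
- all random variables drawn for the other Step 1 pads and in Step 2, together with the $\xi_i$ in (8) for $i\in\mathcal C$.

The true view is the same function of $(Y_t)_{t\ge1}$ under both problems. Likewise, $Y_1,\dots,Y_{t-1}$ determine all the points $\hat x_i=\hat x_i^{t-1}$. We fix this past and compare the conditional laws of $Y_t$.

Under each problem, delete the errors of the honest pads from (8), using (F1) and the terms $\gamma_t\xi_i$ with $i\notin\mathcal C$. Then make the records of these pads independent of their values, using Lemma 4. These changes cost at most $C/H_t$. The two laws now differ only by a shift of each $g_i^t$, $i\notin\mathcal C$, by $\Delta_i(\hat x_i)$, where
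$$\Delta_i=(\nabla f_i-\nabla f_i')/L .$$
Each $\Delta_i$ is 2-Lipschitz and has $\|\Delta_i(0)\|\le2\bar R$.

The vectors $\Delta_i(\hat x_1)$ sum to zero on each component of $\mathbb G-\mathcal C$. They are therefore the net outflows of a signed flow on a spanning tree of that component, with edge values of norm at most $C(\bar R+\|\hat x_1\|)$. We absorb this flow by shifting the honest pads $\beta_{ij}$. We absorb the remainders $\Delta_i(\hat x_i)-\Delta_i(\hat x_1)$ by shifting the $\xi_i$. By (F1) and (F2), the conditional laws of $Y_t$ are within
$$\frac C{H_t}+C\,\frac{\bar R+\|\hat x_1\|}{H_t\bar R}+\frac C{\gamma_t}\sum_i\|\hat x_i-\hat x_1\| .$$
The last sum vanishes for $t=1$. For $t\ge2$, Lemma 2(c) bounds its mean by $C\gamma_{t-1}/H_{t-1}\le C\gamma_t/H_t$. Lemma 2(b) gives $\mathbb E\|\hat x_1\|\le C\bar R$. The displayed distance thus has mean at most $C/H_t$, and (F3) bounds the total by $C/H$. ∎

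Part (b) gives no protection to an agent whose neighbors all lie in $\mathcal C$, and some such exception is unavoidable. In the two-agent system analyzed by Xie et al., the curious agent $j$ computes $\nabla f_i(x^*)=-\nabla f_j(x^*)$ from the solution alone. Part (a) needs only strong connectivity.

## 5 Conclusions

We have determined what private and decaying weights can achieve when every link is tapped. Against an error-free eavesdropper, they cannot combine privacy with convergence. Against a noisy one, memoryless weights leave an error floor. Weights that are reused across rounds give exact convergence and statistical privacy, even if the eavesdropper has the better receiver. For $\sigma\le\nu$, the optimal mean-square error is of order $\nu^2/(\sigma^2k)$ up to logarithmic factors. No nonlinear algorithm improves the corresponding failure exponent by more than such factors.

The construction shows that the bounds can be attained, but its constants are too large for practical use. It needs a known topology and a known lower bound on $\sigma$, and it relies on the independence of the two noises in (1). Three questions remain open: the exact logarithmic factor, the sharp dependence on $\sigma/\nu$ when $\sigma>\nu$, and whether Theorem 2(b) still holds when the error is averaged over the weights.

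## References

Chou, T.-H., Tan, V. Y. F., and Draper, S. C. (2015). The sender-excited secret key agreement model: Capacity, reliability and secrecy exponents. *IEEE Trans. Inf. Theory*. arXiv:1107.4148.

Fettweis, A. (1971). A general theorem for signal-flow networks, with applications. *Archiv für Elektronik und Übertragungstechnik*, 25.

Gao, H., Wang, Y., and Nedić, A. (2023). Dynamics based privacy preservation in decentralized optimization. *Automatica*. arXiv:2207.05350.

Gündüz, D., Brown, D. R., and Poor, H. V. (2008). Secret communication with feedback. arXiv:0812.1713.

Gupta, N., Gade, S., Chopra, N., and Vaidya, N. H. (2021). Preserving statistical privacy in distributed optimization. *IEEE Control Syst. Lett.* arXiv:2004.01312.

Hayashi, M., Tyagi, H., and Watanabe, S. (2014). Strong converse for a degraded wiretap channel via active hypothesis testing. arXiv:1410.0443.

Hayashi, M., and Vázquez-Castro, Á. (2020). Two-way physical layer security protocol for Gaussian channels. *IEEE Trans. Commun.* arXiv:1911.08150.

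Huang, Z., Mitra, S., and Vaidya, N. (2015). Differentially private distributed optimization. *Proc. ICDCN*. arXiv:1401.2596.

Kushilevitz, E., and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Ma, Y., Spurgeon, S., Li, T., and Chen, B. (2026). To what extent can inherent communication noise guarantee privacy in distributed cooperative control? arXiv:2607.25564.

Maurer, U. M. (1993). Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 39(3).

Nozari, E., Tallapragada, P., and Cortés, J. (2017). Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica*. arXiv:1512.09039.

Palomar, D. P., and Verdú, S. (2008). Lautum information. *IEEE Trans. Inf. Theory*, 54(3).

Shapiro, J. H. (2009). Defeating passive eavesdropping with quantum illumination. arXiv:0904.2490.

Tyagi, H., and Watanabe, S. (2015). Converses for secret key agreement and secure computing. *IEEE Trans. Inf. Theory*. arXiv:1404.5715.

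Wang, Y., and Nedić, A. (2024). Tailoring gradient methods for differentially private distributed optimization. *IEEE Trans. Autom. Control*, 69(2).

Wyner, A. D. (1975). The wire-tap channel. *Bell Syst. Tech. J.*, 54(8).

Xie, F., Liu, B., and Chai, L. (2025). A weighted gradient tracking privacy-preserving method for distributed optimization. arXiv:2509.18134.
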